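# Continuous-Time and Event-Triggered Online Optimization with Lossy Storage: Tight Bounds on Fit and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li, Li and Xie showed that linear multi-agent systems with coupled inequality constraints can achieve constant regret and $\mathcal O(\sqrt T)$ fit under event-triggered communication. Their fit lets a surplus cancel a violation in full, as if it were stored without loss. This paper determines what is achievable when a fraction $\delta\in[0,1]$ of each surplus is lost. For Lipschitz convex functions, a known horizon and unrestricted output dimension, the optimal expected fit with constant regret and $M$ communication rounds is
$$\Theta\Big(\frac{T\ln T}{M}+\delta T\sqrt{\frac{\ln T}{M}}\Big),$$
provided that $M\ge\ln T$ and this quantity grows at least polynomially in $T$. The lower bound allows data-dependent triggers, randomization and messages of any size. The upper bound uses short messages and random sampling instants common to all agents. Without common randomness, every controller with finitely many possible communication transcripts has worst-case regret or fit $\Omega(\delta T)$, even for two scalar agents.

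## I. INTRODUCTION

In online convex optimization, decisions are made while the costs are still being revealed, and are compared with the best fixed decision in hindsight [3]. The excess cost is called regret, and the accumulated constraint violation is called fit. In continuous time, saddle-point dynamics keep the regret bounded and the fit sublinear [4]. In discrete time, sublinear bounds for networks with time-varying coupled constraints were given in [5].

Yu, Li, Li and Xie [1], [2] obtained constant regret and $\mathcal O(\sqrt T)$ fit for heterogeneous linear agents. Their event-triggered controller has no Zeno behavior, but the number of events that the problem requires was not determined. Moreover, their fit allows cancellation over time, on the grounds that the constrained resource can be stored. A real store returns only part of what it receives. This matters for communication. Without loss, the cumulative violation is a sum of integrals that the agents compute separately. With loss, it also depends on whether one agent's surplus occurs at the same time as another's deficit.

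Violation without cancellation was studied in [6], and Sinha and Vaze [7] achieved $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\ln T)$ violation for a single discrete-time learner. For networks with nonseparable coupling, the triggering rule of [8] gives $\mathcal O(T^{2/3})$ expected regret and violation under Slater's condition. The closest lower bounds concern regret alone. It is $\Omega(T/\sqrt M)$ with $M$ switches against an adaptive adversary [9], and with $M$ communication rounds in problems with a common decision variable [10]. These results anticipate the exponent $1/2$ below, but involve neither coupled constraints nor storage.

This paper makes three contributions.

- We design a distributed controller that, for Lipschitz functions and a known horizon, has constant regret and expected fit $\mathcal O(T\ln T/M+\delta T\sqrt{\ln T/M})$. Each round uses a logarithmic number of bits per constraint and per link.
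- We prove a lower bound for all event-triggered controllers, using outputs of dimension $\mathcal O(M)$. It matches the upper bound when $M\ge\ln T$ and the fit is polynomially large. In particular, the dimension-free guarantee of [1] takes $\Theta((\sqrt T+\delta^2T)\ln T)$ rounds. The case $\delta=0$ is the fit of [1].
- We show that, for any fixed $\delta>0$, sublinear regret and fit are impossible with finitely many possible transcripts unless the agents share randomness. For deterministic controllers with bounded bit rate, this holds even when the data are Lipschitz in time.

Several ingredients come from earlier work. The controller combines the output feedback transformation of [1], an exponential potential as in [7], and dual averaging [11]. The lower bounds use rising rewards with an unknown stopping time, as in adversarial knapsack problems [12], and the rectangle argument for the equality function [13].

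Section II fixes notation and Section III states the problem. Section IV proves the bounds. Section V examines the controllers of [1] on an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

The Euclidean norm is $\|\cdot\|$, the componentwise positive part is $[\cdot]_+$, and $P_{\mathcal S}$ is the projection onto a closed convex set $\mathcal S$. For $y\in\mathcal S$, let $\Pi_{\mathcal S}[y,e]=\lim_{s\downarrow0}(P_{\mathcal S}(y+se)-y)/s$. We use the standard inequalities (see [1], [4])
$$(y-v)^\top\Pi_{\mathcal S}[y,e]\le(y-v)^\top e\quad(v\in\mathcal S),\qquad \|\Pi_{\mathcal S}[y,e]\|\le\|e\|.\tag{1}$$

### B. Graph Theory

The $N$ agents are the nodes of a connected undirected graph. As in [1], transmission has no delay. A sum of local numbers can be made known to all agents by one upward and one downward pass on a fixed spanning tree.

## III. PROBLEM FORMULATION

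Agent $i$ has dynamics
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathcal Y_i\subset\mathbb R^{p_i}.$$
Its private *data* are a cost $f_i(t,\cdot)$ and constraint functions $g_{i,1}(t,\cdot),\dots,g_{i,q}(t,\cdot)$. Write $\mathcal Y=\prod_i\mathcal Y_i$, $f(t,y)=\sum_if_i(t,y_i)$ and $G_j(t,y)=\sum_ig_{i,j}(t,y_i)$. The index $j$ is dropped when $q=1$.

**Assumption 1.** For each $i$, $\operatorname{rank}(C_iB_i)=p_i$ and $y_i(0)\in\mathcal Y_i$.

Hence there are matrices with $C_iB_iK_{\alpha_i}=C_iA_i$ and $C_iB_iK_{\beta_i}=I$, and the input $u_i=-K_{\alpha_i}x_i+K_{\beta_i}e_i$ gives $\dot y_i=e_i$.

**Assumption 2.** Each $\mathcal Y_i$ is convex and compact, and $\mathcal Y$ lies in the unit ball. The data are measurable in $t$ and convex in the output. On $\mathcal Y$, one has $|f|\le1$ and $\sum_i|g_{i,j}|\le1$, and the subgradients of $f$ and $G_j$ have norm at most $1$.

**Assumption 3.** Some $y\in\mathcal Y$ satisfies $G_j(t,y)\le0$ for all $j$ and all $t\in[0,T]$.

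Data satisfying these assumptions form an *instance*. Let $y^*$ minimize $\int_0^Tf(t,y)\,dt$ among the outputs in Assumption 3. The regret is that of [1]:
$$\mathcal R^T=\int_0^T\big(f(t,y(t))-f(t,y^*)\big)\,dt .$$
For a loss fraction $\delta\in[0,1]$, define
$$\psi(s)=(1-\delta)s+\delta[s]_+=\Big(1-\frac\delta2\Big)s+\frac\delta2|s|,$$
$$F_j^T=\int_0^T\psi\big(G_j(t,y(t))\big)\,dt,\qquad \mathcal F_\delta^T=\Big(\sum_{j=1}^q[F_j^T]_+^2\Big)^{1/2}.$$
A deficit is thus charged in full, while a surplus is credited with efficiency $1-\delta$. The fit of [1] is $\mathcal F_0^T$, and $\mathcal F_1^T$ allows no cancellation. Since $s\le\psi(s)\le s+\delta$ on $[-1,1]$,
$$\mathcal F_0^T\le\mathcal F_\delta^T\le\mathcal F_0^T+\sqrt q\,\delta T.\tag{2}$$

**Definition 1.** A *controller* consists of measurable rules that may depend on $T$, $\delta$, the graph, the dynamics and the output sets. Each agent may use a random seed, independent of the data, and the seeds may be shared.

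1. Communication occurs at finitely many instants, called *rounds*. In a round the agents may exchange any finite sequence of messages of any size. The *transcript* lists the instants of the rounds, the agents that triggered them, and the messages.
2. Initially and after each round, every agent has a next triggering instant. Whether it falls before $t$ is determined by the agent's seed, its view of the transcript so far, and its own data before $t$. The next round occurs at the earliest of these instants.
3. An agent's output and messages at time $t$ are determined by its seed, its view of the transcript so far, and its own data up to $t$.

The controller *achieves* $(R,F)$, where $R,F\ge0$, if $\mathbb E\mathcal R^T\le R$ and $\mathbb E\mathcal F_\delta^T\le F$ on every instance. It *uses $M$ rounds* if the expected number of rounds is at most $M$ on every instance.

**Remark 1.** Bounded subgradients are an addition to the assumptions of [1]; Lipschitz continuity is also assumed in [2]. The constants are normalized by rescaling $y$, $f$ and $G$. Our lower bounds allow arbitrary measurable outputs in $\mathcal Y$, so they hold for all dynamics and all gains.

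## IV. MAIN RESULTS

### A. Periodic Communication with Common Sampling

Fix $R>0$ and an integer $M\ge1$. Let $L=T/M$, $t_k=(k-1)L$ and $I_k=[t_k,t_{k+1})$, and let $\langle\cdot\rangle_k$ denote the time average over $I_k$. Set
$$\Lambda=1+\ln\Big(6q\Big(1+\frac{2T}R\Big)\Big),\quad \gamma=\min\Big\{\frac1{64},\frac1\delta\sqrt{\frac{\Lambda}{24M}}\Big\},\quad \zeta=\frac1{2M},\quad \chi=24\gamma^2\delta^2+\frac{\zeta^2}2,$$
with $\gamma=1/64$ if $\delta=0$. The agents share independent random instants $\tau_k$, each uniform on $I_k$.

A *rounded sum* is formed by rounding every local term down to a multiple of $\zeta^2/N$ and adding along the tree. It underestimates the exact sum by at most $\zeta^2$.

Agent $i$ keeps a vector $\theta_{i,k}\in\mathbb R^{p_i}$ and a copy of $q$ weights $w_{k,j}$. Initially $\theta_{i,1}=0$ and $w_{1,j}=R/(6q)$. Omitting the index $i$ means stacking over the agents. For $k=1,\dots,M$, the controller takes three steps.

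*Step 1 (at $t_k$).* Compute
$$W_k=\frac R6+\sum_jw_{k,j},\qquad z_{i,k}=P_{\mathcal Y_i}\Big(\frac{\theta_{i,k}}{2W_k}\Big).$$
Let $\phi_k\in[1,2]$ be $2$ minus the rounded sum of the terms $\|z_{i,k}\|^2$. The multipliers are $\mu_{k,j}=\gamma\phi_kw_{k,j}/L$.

*Step 2 (on $I_k$).* With $c_i(t)\in\partial f_i(t,y_i(t))$ and $a_{i,j}(t)\in\partial g_{i,j}(t,y_i(t))$, put $\mathcal H_i=c_i+(1-\delta)\sum_j\mu_{k,j}a_{i,j}$ and apply
$$u_i=-K_{\alpha_i}x_i+K_{\beta_i}\Pi_{\mathcal Y_i}\Big[y_i,\,-\frac{4}{1+3(t-t_k)/L}\Big(\frac{\mathcal H_i}{W_k}+\frac{y_i-z_{i,k}}L\Big)\Big].\tag{3}$$
As usual for projected subgradient flows, the closed loop is read as a differential inclusion, and $c,a_j$ are the measurable selections along its solution.

*Step 3 (at $t_{k+1}$).* Let $d_k=\langle\|y-z_k\|^2\rangle_k^{1/2}$. Compute the rounded sums $\bar g_{k,j}$, $\hat g_{k,j}$ and $\hat d_k^{\,2}$ for
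$$\langle G_j(t,y(t))\rangle_k,\qquad G_j(\tau_k,z_k),\qquad d_k^2,$$
respectively, with $\hat d_k\ge0$. Choose $b_{i,k,j}\in\partial g_{i,j}(\tau_k,z_{i,k})$ if $\hat g_{k,j}>0$, and $b_{i,k,j}=0$ otherwise. Update
$$\begin{aligned}
\xi_{k,j}&=\gamma\big((1-\delta)\bar g_{k,j}+\delta[\hat g_{k,j}]_++\delta\hat d_k\big),\\
w_{k+1,j}&=w_{k,j}\,e^{\xi_{k,j}-\chi},\qquad \nu_{k,j}=w_{k,j}(\phi_k+32\xi_{k,j}),\\
\theta_{i,k+1}&=\theta_{i,k}-L\langle c_i\rangle_k-\gamma\sum_j\nu_{k,j}\big((1-\delta)\langle a_{i,j}\rangle_k+\delta b_{i,k,j}\big).
\end{aligned}\tag{4}$$

The last update is needed only in the analysis. There are therefore $M$ rounds, at $t_1,\dots,t_M$, and each sends $\mathcal O(q\ln(2NM))$ bits per tree edge. Note that $-2\gamma\le\xi_{k,j}\le3\gamma$, so $\nu_{k,j}\ge0$ and $W_{k+1}\le2W_k$.

For the analysis, define the affine functions
$$h_{k,j}(v)=(1-\delta)\big(\bar g_{k,j}+\langle a_j^\top(v-y)\rangle_k\big)+\delta\big([\hat g_{k,j}]_++b_{k,j}^\top(v-z_k)\big),$$
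$$J_k(v)=\int_0^{t_k}c^\top(y-v)\,dt-\gamma\sum_{l<k}\sum_j\nu_{l,j}h_{l,j}(v).$$
By (4), the gradient of $J_k$ is $\theta_k$. Let $\phi(v)=2-\|v\|^2$ and $U_k=J_k+W_k\phi$. Then $z_k$ maximizes $U_k$ on $\mathcal Y$, and strong concavity gives
$$U_k(v)\le U_k(z_k)-W_k\|v-z_k\|^2\qquad(v\in\mathcal Y).\tag{5}$$
The energy function is
$$V_k=U_k(z_k)+\frac{W_k}4D_k,\qquad D_k=\|y(t_k)-z_k\|^2 .$$

**Lemma 1.** Under Assumptions 1–3, $V_{k+1}\le V_k$ for every $k$ and every choice of the sampling instants.

*Proof.* Put $v=z_{k+1}$, $s=\|v-z_k\|$ and $\rho=s+d_k$. Let $\beta(t)=W_k(1+3(t-t_k)/L)/4$. By (1) and (3), almost everywhere on $I_k$,
$$\mathcal H^\top(y-v)\le-\frac\beta2\frac{d}{dt}\|y-v\|^2-\frac{W_k}{2L}\big(\|y-z_k\|^2+\|y-v\|^2-s^2\big).$$
Integrate over $I_k$, treating the first term by parts. Since $\dot\beta\le W_k/L$, the terms containing $\int\|y-v\|^2dt$ have a nonpositive sum. Using $\|y(t_k)-v\|^2\le2D_k+2s^2$ and $W_{k+1}\le2W_k$, we obtain
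$$\int_{I_k}\mathcal H^\top(y-v)\,dt\le\frac{W_k}4D_k-\frac{W_{k+1}}4D_{k+1}+W_k\Big(\frac{3s^2}4-\frac{d_k^2}2\Big).\tag{6}$$
The definitions of $U_k$, $\mathcal H$ and $\mu_{k,j}$ give
$$U_{k+1}(v)-U_k(v)=\int_{I_k}\mathcal H^\top(y-v)\,dt+\sum_jw_{k,j}S_j,\tag{7}$$
where, with $\xi=\xi_{k,j}$ and $H=\gamma h_{k,j}(v)$,
$$S_j=\phi_k\gamma(1-\delta)\langle a_j^\top(v-y)\rangle_k-(\phi_k+32\xi)H+\phi(v)(e^{\xi-\chi}-1).$$
By Cauchy–Schwarz, $s^2/4+d_k^2/2\ge\rho^2/6$. Thus (5)–(7) yield
$$V_{k+1}-V_k\le-\frac{W_k\rho^2}6+\sum_jw_{k,j}S_j .$$
Since $\sum_jw_{k,j}\le W_k$, it suffices to prove $S_j\le\rho^2/6$.

From the definitions,
$$H-\xi=\gamma(1-\delta)\langle a_j^\top(v-y)\rangle_k+\gamma\delta\big(b_{k,j}^\top(v-z_k)-\hat d_k\big).$$
The average and the last parenthesis each have absolute value at most $\rho$. Therefore
$$|H-\xi|\le\gamma\rho,\qquad \gamma(1-\delta)\langle a_j^\top(v-y)\rangle_k\le H-\xi+\gamma\delta\rho .$$
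Because $\chi\le1/4$ and $e^x\le1+x+x^2$ for $|x|\le1$, one has $e^{\xi-\chi}-1\le\xi+2\xi^2-\chi/2$. Also $1\le\phi(v)\le2$, $|\phi(v)-\phi_k|\le2\rho+\zeta$ and $32\gamma\le1$. It follows that
$$\begin{aligned}
S_j&\le(\phi(v)-\phi_k)\xi+2\gamma\delta\rho-32\xi H+4\xi^2-\chi/2\\
&\le3\rho|\xi|+\zeta|\xi|+2\gamma\delta\rho-28\xi^2-\chi/2 .
\end{aligned}$$
Finally,
$$3\rho|\xi|\le\frac{\rho^2}{12}+27\xi^2,\qquad \zeta|\xi|\le\xi^2+\frac{\zeta^2}4,\qquad 2\gamma\delta\rho\le\frac{\rho^2}{12}+12\gamma^2\delta^2 .$$
By the choice of $\chi$, these give $S_j\le\rho^2/6$. ∎

**Theorem 1.** Under Assumptions 1–3, controller (3)–(4) satisfies $\mathcal R^T\le R$ for every choice of the sampling instants, and
$$\mathbb E\mathcal F_\delta^T\le\sqrt q\,T\Big(\frac{65\Lambda}M+11\delta\sqrt{\frac\Lambda M}\Big).$$

*Proof.* Since $J_1=0$, $W_1=R/3$ and $D_1\le4$, we have $V_1\le R$. Convexity, feasibility of $y^*$ and downward rounding imply $h_{k,j}(y^*)\le0$. As $\nu_{k,j}\ge0$, it follows that $J_{M+1}(y^*)\ge\mathcal R^T$. Lemma 1 now gives
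$$\mathcal R^T+W_{M+1}\le U_{M+1}(y^*)\le V_{M+1}\le R,$$
which proves the regret bound. Since $\mathcal R^T\ge-2T$, it also shows that $w_{M+1,j}\le R+2T$. Taking logarithms in (4),
$$\sum_k\xi_{k,j}\le\Lambda-1+M\chi\le\Lambda+24M\gamma^2\delta^2 .\tag{8}$$

Let $\Delta_{k,j}=\langle[G_j(t,z_k)]_+\rangle_k-[G_j(\tau_k,z_k)]_+$. The point $z_k$ depends only on earlier sampling instants. Hence the $\Delta_{k,j}$ are martingale differences bounded by $1$, and $\mathbb E(\sum_k\Delta_{k,j})^2\le M$.

By the Lipschitz property, $[G_j(t,y)]_+\le[G_j(t,z_k)]_++\|y-z_k\|$. Each of $\bar g_{k,j}$, $\hat g_{k,j}$ and $\hat d_k$ has error at most $\zeta$. Therefore
$$\langle\psi(G_j(t,y(t)))\rangle_k\le\xi_{k,j}/\gamma+2\zeta+\delta\Delta_{k,j}.$$
Multiply by $L$, sum over $k$, and use (8) and the value of $\gamma$:
$$F_j^T\le\frac{L\Lambda}\gamma+24LM\gamma\delta^2+L+\delta L\sum_k\Delta_{k,j}\le65L\Lambda+10\delta L\sqrt{M\Lambda}+\delta L\sum_k\Delta_{k,j}.$$
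The vector $(\sum_k\Delta_{k,j})_j$ has expected norm at most $\sqrt{qM}$. Since $\Lambda\ge1$, the claim follows. ∎

**Remark 2.** The output dimension does not enter Theorem 1, and the controller is deterministic when $\delta=0$. By (1) and (3), $\|\dot y\|\le24/R+9M/T$, so the output speed is bounded whenever the rate of rounds is. As in [1], no bound on the internal states is claimed.

### B. Event-triggered Communication

The lower bounds use two agents and one constraint. An event trigger can convey information by staying silent, and the next lemma limits what silence can do.

**Lemma 2.** Fix the seeds and all data before an interval $I=[t',t'')$. Let $\mathcal D_i,\mathcal D_i'$ be two choices for the data of agent $i$ on $I$.

(i) If $I$ contains no round under $(\mathcal D_1,\mathcal D_2)$ and none under $(\mathcal D_1',\mathcal D_2')$, then it contains none under $(\mathcal D_1,\mathcal D_2')$.

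(ii) If two runs have no round in $I$ and give an agent the same data, then its outputs on $I$ coincide.

*Proof.* All the runs have the same transcript before $t'$. Given this transcript, whether an agent's next triggering instant precedes $t''$ depends only on its own data. There is no round in $I$ exactly when neither instant does, which proves (i). Part (ii) follows from item 3 of Definition 1. ∎

**Lemma 3.** Let $1\le m\le n$ be integers, $\lambda_k=2^{-(n-k)m/n}$, and $R,\Gamma_1,\dots,\Gamma_n\ge0$. If real numbers $Z_k$ satisfy $\sum_{l\le k}\lambda_lZ_l\ge\lambda_k\Gamma_k-R$ for $k=1,\dots,n$, then
$$\sum_{k=1}^nZ_k\ge\frac m{2n}\sum_{k=1}^n\Gamma_k-2^mR .$$

*Proof.* Let $\kappa_k=1/\lambda_k-1/\lambda_{k+1}$ for $k<n$, and $\kappa_n=1$. Multiply the $k$th inequality by $\kappa_k>0$ and add. The left sides sum to $\sum_kZ_k$. On the right, $\sum_k\kappa_k=1/\lambda_1\le2^m$ and $\kappa_k\lambda_k\ge1-2^{-m/n}\ge m/(2n)$. ∎

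**Theorem 2.** Let $N=2$, $q=1$, $T>0$ and $\delta\in[0,1]$, and let $1\le m\le M$ be integers. There are output sets with $p_1,p_2\le8M$ for which every controller that uses $M$ rounds and achieves $(R,F)$ satisfies
$$F+2^mR\ge\max\Big\{\frac{mT}{192M},\ \frac{\delta T}{68}\sqrt{\frac mM}\Big\}.$$

*Proof.* We give one construction for each term and use whichever term is larger. The guarantees hold on each instance, so they also hold on average over random instances. To *stop* an instance means to set all later data to zero. This does not change the earlier behavior of the controller.

*The first term.* Let $n=8M$, let $\mathcal Y_1$ be the unit ball of $\mathbb R^n$, and let $\mathcal Y_2=\{0\}\subset\mathbb R$. Divide $[0,T)$ into $n$ slots of length $\ell=T/n$, and take $\lambda_k$ from Lemma 3. For bits $\omega_k,\omega_k'\in\{0,1\}$, the data in slot $k$ are
$$f_1=-\frac{\lambda_ky_{1,k}}3,\qquad f_2=0,\qquad g_1=\frac{y_{1,k}+\omega_k}3,\qquad g_2=-\frac{\omega_k'}3 .$$
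In the reference instance, $\omega_k=\omega_k'$ and these are independent fair bits. Then $y=0$ is feasible. Let $r_k$ be the probability that slot $k$ contains a round, so that $\sum_kr_k\le M$.

Let $X_k$ be the integral of $y_{1,k}/3$ over slot $k$, and put $Q_k=\sum_{l\le k}\lambda_lX_l$. Then $|X_k|\le\ell/3$, and (2) gives $F\ge\sum_k\mathbb EX_k$.

Stop the instance after slot $k$. Compare three runs with the same seeds and earlier bits, in which $(\omega_k,\omega'_k)$ is $(0,0)$, $(1,1)$ and $(0,1)$. In the first two, regret against $y=0$ gives
$$\mathbb E^{00}Q_k\ge-R,\qquad \mathbb E^{11}Q_k\ge-R.$$
In the third, the $k$th unit vector is a feasible value of $y_1$, so
$$\mathbb E^{01}Q_k\ge\lambda_k\ell/3-R .$$

With probability at least $1-2r_k$, neither of the first two runs has a round in slot $k$. On this event, Lemma 2 shows that $X_k$ is the same in runs $(0,0)$ and $(0,1)$. Otherwise the two values differ by at most $2\ell/3$. The earlier $X_l$ always coincide. Hence
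$$\mathbb E^{00}Q_k\ge\frac{\lambda_k\ell}3(1-4r_k)-R .$$
Averaging over the common value of the two bits gives, in the reference instance,
$$\mathbb EQ_k\ge\lambda_k\Gamma_k-R,\qquad \Gamma_k=\frac\ell6[1-4r_k]_+ .$$
Here $\sum_k\Gamma_k\ge\ell(n-4M)/6=T/12$. Lemma 3 with $Z_k=\mathbb EX_k$ yields $F\ge mT/(192M)-2^mR$.

*The second term.* Let $d=\lceil8M/m\rceil\le9M/m$, $h=1/\sqrt{2d}$ and $\mathcal Y_1=\mathcal Y_2=[-h,h]^d$. Divide $[0,T)$ into $m$ stages, each with $d$ slots of length $\ell=T/(md)$. Put $\lambda_k=2^{k-m}$ and draw independent fair signs $\omega_{k,j}$. In slot $j$ of stage $k$, let
$$g_1=\frac{y_{1,j}}2,\quad g_2=\frac{y_{2,j}}2,\quad f_1=-\lambda_k\Big(1-\frac\delta2+\frac\delta2\omega_{k,j}\Big)g_1,\quad f_2=-\lambda_k\Big(1-\frac\delta2\Big)g_2 .$$
Assumptions 2 and 3 hold, and only agent 1 sees the signs. In this slot,
$$f+\lambda_k\psi(G)=\frac{\lambda_k\delta}4\big(|y_{1,j}+y_{2,j}|-\omega_{k,j}y_{1,j}\big)\ge\frac{\lambda_k\delta}4\,\omega_{k,j}y_{2,j}.\tag{9}$$

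Let $r_{k,j}$ be the probability that the slot contains a round. Compare the two values of $\omega_{k,j}$, with the same seeds and earlier signs. With probability at least $1-2r_{k,j}$, neither run has a round in the slot, and then agent 2 has the same output in both by Lemma 2(ii). Thus the integral of $\omega_{k,j}y_{2,j}$ over the slot has expectation at least $-2h\ell r_{k,j}$.

Define
$$\Gamma=\frac{\delta h\ell d}4,\qquad Z_k=\mathbb E\int_{\text{stage }k}\psi(G(t,y(t)))\,dt+\frac{2\Gamma}d\sum_jr_{k,j}.$$
By (9), the controller's expected cost in stage $k$ is at least $-\lambda_kZ_k$.

Stop the instance after stage $k$, and consider the fixed output with $y_{1,j}=-y_{2,j}=h\omega_{k,j}$. It is feasible at all times. Its cost is $-\lambda_k\Gamma$ in stage $k$ and has mean zero in each earlier stage. The regret bound therefore implies $\sum_{l\le k}\lambda_lZ_l\ge\lambda_k\Gamma-R$. By Lemma 3 with $n=m$,
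$$F+\frac{2\Gamma M}d\ge\sum_kZ_k\ge\frac{m\Gamma}2-2^mR .$$
Since $2M/d\le m/4$ and $h\ge\sqrt{m/(18M)}$,
$$F+2^mR\ge\frac{m\Gamma}4=\frac{\delta hT}{16}\ge\frac{\delta T}{68}\sqrt{\frac mM}.\qquad ∎$$

Fix $R>0$ and $q$. Let $F^*(T,M,\delta)$ be the infimum of all $F$ such that $(R,F)$ can be achieved with $M$ rounds for every system satisfying Assumptions 1–3, whatever its dimension.

**Corollary 1.** The following hold as $T\to\infty$, uniformly in $\delta\in[0,1]$.

(i) Fix $a\in(0,1)$. If $M\ge\ln T$ and $T/M+\delta T/\sqrt M\ge T^a$, then
$$F^*(T,M,\delta)=\Theta\Big(\frac{T\ln T}M+\delta T\sqrt{\frac{\ln T}M}\Big).$$

(ii) Fix $C>0$. The least $M$ with $F^*(T,M,\delta)\le C\sqrt T$ is $\Theta\big((\sqrt T+\delta^2T)\ln T\big)$.

*Proof.* Theorem 1 gives both upper bounds. Theorem 2 extends to $q>1$ by adding zero constraints.

For (i), take $m=\lfloor\frac a2\log_2T\rfloor\le M$. Then $2^mR\le RT^{a/2}$ is negligible compared with the right side of Theorem 2.

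For (ii), take $m=\lfloor\frac12\log_2T\rfloor$ and apply Theorem 2 with $M'=\max\{M,m\}$ in place of $M$. Both terms on its right side must be at most $(C+R)\sqrt T$. This gives the claimed lower bound on $M'$, and hence $M'=M$ for large $T$. ∎

**Remark 3.** For the fit of [1], a vanishing average rate of rounds is enough for constant regret and $\mathcal O(\sqrt T)$ fit. The order of the required number of rounds is unchanged while $\delta=\mathcal O(T^{-1/4})$. For fixed $\delta>0$, no bounded rate is enough: with $M=\Theta(T)$, the optimal fit is $\Theta(\sqrt{T\ln T})$.

### C. Communication without Common Randomness

A digital implementation with a finite clock resolution and bounded traffic has finitely many possible transcripts on $[0,T]$. The controller of Theorem 1 has this property. We now show that its common randomness cannot be removed.

**Theorem 3.** Let $N=2$, $q=1$, $\mathcal Y_1=[-1,1]$ and $\mathcal Y_2=\{0\}$. Suppose that a controller achieves $(R,F)$ and that its transcript always lies in a fixed finite set.

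(i) If the two seeds are independent, then $R+F\ge\delta T/16$.

(ii) Suppose that the controller is deterministic and has at most $2^K$ transcripts, where $K\ge1$ is an integer. Even if $(R,F)$ is achieved only on instances with time-invariant costs and with constraints that are $\kappa$-Lipschitz in time,
$$R+F\ge\frac{\delta T}{64}\min\Big\{1,\frac{\kappa T}{12K}\Big\}.$$

*Proof.* For signals $\eta,\eta':[0,T]\to[-\frac12,\frac12]$ with zero integral, let instance $(\eta,\eta')$ be
$$f_1=-\Big(1-\frac\delta2\Big)\frac{y_1}2,\qquad f_2=0,\qquad g_1=\frac{y_1+\eta(t)}2,\qquad g_2=-\frac{\eta'(t)}2 .$$
The output $y_1=-1$ is always feasible, and $y_1=0$ is feasible when $\eta=\eta'$. Define
$$\Phi(y_1)=\int_0^T\psi\Big(\frac{y_1+\eta-\eta'}2\Big)dt,\qquad e=\big|\mathbb E_{\eta,\eta}\Phi-\mathbb E_{\eta,\eta'}\Phi\big|,$$
where the subscripts name the instance on which the controller runs. The fit bounds on the two instances and the triangle inequality give
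$$2F+e\ge\mathbb E_{\eta,\eta}\Big[\int_0^T\psi\Big(\frac{y_1}2\Big)dt+\Phi\Big]\ge\Big(1-\frac\delta2\Big)\mathbb E_{\eta,\eta}\int_0^Ty_1\,dt+\frac\delta4\int_0^T|\eta-\eta'|\,dt .$$
By the regret bound on $(\eta,\eta)$, the first term on the right is at least $-2R$. Hence
$$R+F+\frac e2\ge\frac\delta8\int_0^T|\eta-\eta'|\,dt .\tag{10}$$

Call an agent *consistent* with a transcript $\sigma$ if its rules, applied along $\sigma$, produce exactly the triggers and messages that $\sigma$ assigns to it. Consistency depends only on that agent's seed and data. By induction over the rounds and messages, the transcript is $\sigma$ if and only if both agents are consistent with $\sigma$.

(i) Let $\pi_\sigma(\eta')$ be the probability that agent 2, holding $\eta'$, is consistent with $\sigma$. Let $y_1^\sigma$ be the output of agent 1 along $\sigma$ when it holds $\eta$. Independence of the seeds gives
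$$\mathbb E_{\eta,\eta'}\Phi=\sum_\sigma\mathbb E\big[\Phi(y_1^\sigma)\,\mathbf 1\{\text{agent 1 is consistent with }\sigma\}\big]\,\pi_\sigma(\eta').$$
The same formula holds for $\mathbb E_{\eta,\eta}\Phi$, with $\pi_\sigma(\eta)$ in place of $\pi_\sigma(\eta')$. Since $|\Phi|\le T$, we get $e\le T\sum_\sigma|\pi_\sigma(\eta)-\pi_\sigma(\eta')|$.

The square waves $\eta_n(t)=\frac12\operatorname{sign}\sin(2^n\pi t/T)$, $n\ge1$, have pairwise $L^1$ distance $T/2$. The vectors $(\pi_\sigma(\eta_n))_\sigma$ lie in a finite-dimensional cube. By compactness, two distinct waves can be chosen with $e$ arbitrarily small. Then (10) proves (i).

(ii) Let $n=6K$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{-1,1\}^n$. A greedy choice therefore gives at least $e^{n/8}>2^K$ sign vectors with pairwise distance at least $n/4$.

Divide $[0,T]$ into $n$ equal slots. To each sign vector, associate the signal that in each slot is one period of a triangular wave starting at zero, multiplied by the corresponding sign. Take the amplitude to be $H=\min\{1/2,\kappa T/(4n)\}$. These signals are $\kappa$-Lipschitz, have zero integral, and have pairwise $L^1$ distance at least $HT/4$.

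For two of them, the instances $(\eta,\eta)$ and $(\eta',\eta')$ have the same transcript. By consistency, $(\eta,\eta')$ has that transcript too. Thus agent 1 has the same output on $(\eta,\eta)$ and $(\eta,\eta')$, and $e=0$. Now (10) gives $R+F\ge\delta HT/32$, which is the claim. ∎

**Remark 4.** The order $\delta T$ in (i) is attained, for large $M$, by the deterministic controller designed for $\delta=0$; see (2). Now fix $\delta>0$ and allow two agents transcripts of $\mathcal O(T)$ bits, including timing. By (ii), deterministic controllers have linear regret or fit even on data that are $1$-Lipschitz in time. Under the same budget, Theorem 1 with $M=\lceil T/\ln T\rceil$ gives constant regret and expected fit $\mathcal O(\sqrt T\ln T)$.

## V. EXAMPLE

The controllers of [1] exchange exact real numbers, so Theorem 3 does not apply to them directly. The following time-invariant example can be solved in closed form.

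Take two single integrators with $\mathcal Y_i=[-\frac12,\frac12]$, $f_i=-y_i/4$, $g_i=y_i/2$ and $y_i(0)=\mu_i(0)=0$. By symmetry, the multipliers and their broadcast values agree, so the sign terms in [1] vanish. For any fixed step size $\varepsilon>0$, both controllers of [1] then give
$$\dot y_i=\Pi_{\mathcal Y_i}\Big[y_i,\varepsilon\Big(\frac14-\frac{\mu_i}2\Big)\Big],\qquad \dot\mu_i=\Pi_{\mathbb R_+}\Big[\mu_i,\frac{\varepsilon y_i}2\Big].$$
The solution is $y_i=\frac12\sin\frac{\varepsilon t}2$ and $\mu_i=\frac12(1-\cos\frac{\varepsilon t}2)$. Consequently,
$$\mathcal F_0^T\le\frac2\varepsilon,\qquad \mathcal F_\delta^T=\frac{\delta T}{2\pi}+\mathcal O\Big(\frac1\varepsilon\Big).$$
The agents charge and discharge the store forever. The fit of [1] stays bounded, while any positive loss makes the fit linear. On the same instance, controller (3)–(4) with $M=\lceil T\rceil$ has constant regret and expected fit $\mathcal O(\ln T+\delta\sqrt{T\ln T})$.

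## VI. CONCLUSION

For Lipschitz data, a known horizon and unrestricted output dimension, constant regret and $\mathcal O(\sqrt T)$ expected fit take $\Theta((\sqrt T+\delta^2T)\ln T)$ communication rounds when storage loses a fraction $\delta$ of each surplus. Periodic rounds with short messages attain this order, and no event trigger improves it in the worst case. For fixed $\delta>0$, a controller with finitely many transcripts also needs common randomness to make both regret and fit sublinear. The lower bound on rounds uses a dimension that grows with $M$, and the optimal trade-off in a fixed dimension is not determined here.
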